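# A Kirszbraun theorem for $L_p$ spaces from reduced regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for $1<q\le 2\le p<\infty$, a Lipschitz map from any subset of $L_p$ into $L_q$ extends to all of $L_p$ with its Lipschitz constant multiplied by at most $\sqrt{(p-1)/(q-1)}$. This was conjectured by Naor, Peres, Schramm and Sheffield (2006), and Kirszbraun's theorem is the case $p=q=2$. The proof takes the reduction of a graph regularizer to a subsample, used by Lever et al. (2011) to construct kernels, and applies it to Banach space valued functions. The same argument gives new bounds for extension from $n$ points, and an approximate reduction of $p$-Laplacian regularizers whose exponent is optimal for $1<p\le2$.

## 1 Introduction

The Lipschitz extension problem asks how much regularity is lost when a function known on a subset is continued to the whole space. For Banach spaces $X$ and $Y$, let $e(X,Y)$ be the infimum of those $L$ such that every 1-Lipschitz map from a subset of $X$ into $Y$ has an $L$-Lipschitz extension to $X$. Kirszbraun (1934) showed that nothing is lost between Hilbert spaces. The theory of Ball (1992), completed by Naor et al. (2006), gives

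$$e(L_p,L_q)\le 24\sqrt{\frac{p-1}{q-1}},\qquad 1<q\le 2\le p<\infty. \tag{1}$$

Finiteness for $q=2$ is due to Tsar'kov (1999). For all other $p,q\in(1,\infty)$ the constant is infinite (Johnson and Lindenstrauss, 1984; Naor, 2001).

A shortcoming of (1) is that it does not recover Kirszbraun's theorem, or even show that the loss is small when $p$ and $q$ are close to 2. Among their closing problems, Naor et al. (2006) conjectured that the factor 24 can be removed. To our knowledge this has remained open. We prove it in Theorem 3.4, in a form which covers every 2-uniformly smooth domain and 2-uniformly convex target.

Our starting point comes from semi-supervised learning. Lever et al. (2011) build a quadratic regularizer on a large sample but measure functions only on a subsample. They do so through a reduced regularizer, whose value on a function is exactly the original regularizer evaluated at its minimum seminorm interpolant. By duality, an extension problem has the same two ingredients: a weighted graph on many points, and a subsample on which the function is known. We use the reduced regularizer twice, once in the target and once in the domain.

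The main new step is to interpolate antisymmetric functions of *two* subsample points, in both arguments at once. One inequality for this operation controls the target, and its adjoint controls the domain. Neither use loses a numerical factor.

The argument also keeps track of the size $n$ of the subsample. For example, a 1-Lipschitz map from $n$ points of $L_p$, $p\ge2$, into any Banach space extends with constant $O(\sqrt{p\log n})$, where Naor and Ren (2025) obtain $O(p^2\sqrt{\log n})$. Section 4 gives this and related bounds. Section 5 applies them to $p$-Laplacian regularizers.

### 1.1 Preliminaries

Banach spaces are real, $Z^*$ is the dual of $Z$, and $r'=r/(r-1)$. Our upper bounds hold for $L_p$ over any $\sigma$-finite measure, including $\ell_p$. We define $e_n(X,Y)$ as we did $e(X,Y)$, but allowing only subsets of at most $n$ points.

The convexity constant $K(Z)$ and smoothness constant $S(Z)$ are the least $K,S\in[1,\infty]$ such that, for all $z,v\in Z$,

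$$2\|z\|^2+2K^{-2}\|v\|^2\le\|z+v\|^2+\|z-v\|^2\le 2\|z\|^2+2S^2\|v\|^2. \tag{2}$$

We use the following facts from Ball et al. (1994), valid for $1<q\le2\le p<\infty$:

$$K(L_q)\le (q-1)^{-1/2},\qquad S(L_p)\le (p-1)^{1/2},\qquad K(Z^*)=S(Z). \tag{3}$$

The first two also hold for the Schatten classes.

A *network* is a finite set $V$ with weights $c_{xy}=c_{yx}>0$ for $x\ne y$, and $c_{xx}=0$. Its Laplacian is given by $(\boldsymbol Qu)(x)=\sum_y c_{xy}(u(x)-u(y))$. For $u:V\to Z$ and $\psi:V\times V\to Z$ we write

$$du(x,y):=u(y)-u(x),\qquad \|\psi\|_c^2:=\sum_{x,y\in V}c_{xy}\|\psi(x,y)\|^2 .$$

We call $\psi$ *antisymmetric* if $\psi(y,x)=-\psi(x,y)$.

## 2 Review of Lipschitz extension by duality

The standard approach replaces the Lipschitz condition, which concerns every pair of points, by a weighted average over pairs. We need the following version, whose proof is recalled in the Appendix.

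**Lemma 2.1** (cf. Ball, 1992)**.** *Let $A\subset X$ be finite and nonempty, let $C\subset Y$ be compact and convex, and let $f:A\to C$ and $r\ge1$. Suppose that for every network $(V,c)$ with $A\subseteq V\subset X$ there is an extension $F:V\to C$ of $f$ satisfying*

$$\sum_{x,y}c_{xy}\|F(x)-F(y)\|^r\le L^r\sum_{x,y}c_{xy}\|x-y\|^r. \tag{4}$$

*Then $f$ has an $L$-Lipschitz extension $X\to C$.*

Ball verifies such a condition, with $r=2$, by passing from the network to a reversible Markov chain. He then applies two inequalities for such chains, Markov type in $X$ and Markov cotype in $Y$. Writing $M_2(X)$ for the Markov type 2 constant, the outcome is:

**Theorem 2.2** (Ball, 1992; Naor et al., 2006)**.** *One has $e(X,Y)\le 6M_2(X)K(Y)$ and $M_2(X)\le4S(X)$.*

Together with (3) this gives (1). Each of the two estimates loses a constant even in Hilbert space. We will keep Lemma 2.1 and use neither part of Theorem 2.2.

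## 3 A general method for constructing Lipschitz extensions

Fix a network $(V,c)$ and a nonempty subsample $A\subseteq V$. A real function with $\boldsymbol Qu=0$ outside $A$ attains its maximum and minimum on $A$. Hence for each $a\in A$ there is a unique $h_a\in\mathbb R^V$ which agrees with the indicator of $a$ on $A$ and satisfies $\boldsymbol Qh_a=0$ outside $A$. The same principle gives

$$h_a\ge0,\qquad \sum_{a\in A}h_a=1 .$$

The *interpolant* of $f:A\to Z$ is

$$\bar f(x):=\sum_{a\in A}h_a(x)f(a).$$

It extends $f$ and takes values in the convex hull of $f(A)$. For real $f$ it is the extension minimizing $u^\top\boldsymbol Qu$.

Following Lever et al. (2011), we regularize $f$ by the energy of its interpolant. The reduced regularizer and its weights are thus

$$\widehat Q_{ab}:=h_a^\top\boldsymbol Qh_b,\qquad \widehat c_{ab}:=-\widehat Q_{ab}\quad(a\neq b),\qquad \widehat c_{aa}:=0 .$$

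Lever et al. define their matrix by restricting and inverting a covariance, and prove the interpolation property under a nonsingularity assumption. Since a Laplacian is singular, we take that property as the definition. The result is the Schur complement, or Kron reduction, of $\boldsymbol Q$. The next lemma is classical (see e.g. Dörfler and Bullo, 2013).

**Lemma 3.1.** *The pair $(A,\widehat c)$ is a network with Laplacian $\widehat{\boldsymbol Q}$, and $(\boldsymbol Qh_a)(b)=\widehat Q_{ab}$ for $a,b\in A$. For every $u\in\mathbb R^V$ and $a\in A$,*

$$\sum_{x,y\in V}h_a(x)c_{xy}\big(u(y)-u(x)\big)=\sum_{b\in A}\widehat c_{ab}\big(u(b)-u(a)\big). \tag{5}$$

*Proof.* The vector $\boldsymbol Qh_a$ is supported on $A$, where $h_b$ is the indicator of $b$. So $\widehat Q_{ab}=(\boldsymbol Qh_a)(b)$. For $b\ne a$ this equals $-\sum_yc_{by}h_a(y)\le-c_{ab}<0$. The rows of $\widehat{\boldsymbol Q}$ sum to zero because $\sum_bh_b=1$. Finally, the left side of (5) is $-h_a^\top\boldsymbol Qu=-\sum_b\widehat Q_{ab}u(b)$, which is the right side. □

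For real functions, the definitions say that

$$\|d\bar f\|_c=\|df\|_{\widehat c}\quad(f\in\mathbb R^A),\qquad\qquad \|d\phi\|_{\widehat c}\le\|d\phi\|_c\quad(\phi\in\mathbb R^V), \tag{6}$$

where $\|\cdot\|_{\widehat c}$ involves only pairs in $A$. Our task is to find the form that (6) takes in a Banach space.

### 3.1 Interpolating antisymmetric functions

Both halves of (6) will follow from an inequality rooted at one point of the subsample. Let $\kappa_n(Z)$ be the least $\kappa$ such that

$$\sum_{x,y\in V}h_a(x)c_{xy}\|d\bar g(x,y)\|^2\le\kappa^2\sum_{b\in A}\widehat c_{ab}\|g(b)\|^2 \tag{7}$$

for every network, every subsample with $|A|\le n$, every $a\in A$, and every $g:A\to Z$ with $g(a)=0$. Lemma 4.1 will show that $\kappa_n(Z)$ is always finite. The following is a network form of the martingale cotype inequality of Pisier (1975).

**Lemma 3.2.** *For every $n$, $\kappa_n(Z)\le K(Z)$.*

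*Proof.* Suppose $K=K(Z)<\infty$. For $z\in Z$ choose $z^*\in Z^*$ with $\|z^*\|\le 1$ and $z^*(z)=\|z\|$, and put $\xi_z:=2\|z\|z^*$.

Given $v\in Z$, the function $G(t)=\|z+tv\|^2-K^{-2}t^2\|v\|^2$ is continuous, and midpoint convex by (2), so it is convex. Its right derivative at $0$ is at least $\xi_z(v)$, since $\|z+tv\|^2\ge(\|z\|+tz^*(v))^2$. Thus $G(1)-G(0)\ge\xi_z(v)$, that is,

$$K^{-2}\|v\|^2\le\|z+v\|^2-\|z\|^2-\xi_z(v).$$

Take $z=\bar g(x)$ and $v=d\bar g(x,y)$, multiply by $h_a(x)c_{xy}$, and sum over $x,y$. For each $x$ the linear term vanishes:

- if $x\notin A$, because $\sum_yc_{xy}\,d\bar g(x,y)=0$;
- if $x\in A\setminus\{a\}$, because $h_a(x)=0$;
- if $x=a$, because $\bar g(a)=0$ and $\xi_0=0$.

What remains on the right is the left side of (5) for $u=\|\bar g\|^2$. It therefore equals $\sum_b\widehat c_{ab}\|g(b)\|^2$. □

For antisymmetric $\psi:A\times A\to Z$ we interpolate in both arguments:

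$$\bar\psi(x,y):=\sum_{a,b\in A}h_a(x)h_b(y)\psi(a,b).$$

The function $\bar\psi$ is again antisymmetric, and in particular $\bar\psi(x,x)=0$. We can now prove the key result.

**Theorem 3.3.** *Let $|A|\le n$ and let $Z$ be a Banach space. For every antisymmetric $\psi:A\times A\to Z$,*

$$\|\bar\psi\|_c\le\kappa_n(Z)\,\|\psi\|_{\widehat c}. \tag{8}$$

*Consequently, for all $f:A\to Z$ and $\phi:V\to Z$,*

$$\|d\bar f\|_c\le\kappa_n(Z)\,\|df\|_{\widehat c}, \tag{9}$$

$$\|d\phi\|_{\widehat c}\le\kappa_n(Z^*)\,\|d\phi\|_c. \tag{10}$$

*Proof.* Put $g_a:=\psi(a,\cdot)$, so that $g_a(a)=0$. Then

$$\bar\psi(x,y)=\bar\psi(x,y)-\bar\psi(x,x)=\sum_ah_a(x)\,d\bar g_a(x,y).$$

This is a convex combination. By convexity of $\|\cdot\|^2$ and then (7),

$$\|\bar\psi\|_c^2\le\sum_a\sum_{x,y}h_a(x)c_{xy}\|d\bar g_a(x,y)\|^2\le\kappa_n(Z)^2\sum_{a,b}\widehat c_{ab}\|\psi(a,b)\|^2 .$$

This is (8). If $\psi=df$ then $\bar\psi=d\bar f$, which gives (9).

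For (10), let $\psi:A\times A\to Z^*$ be antisymmetric. Using $\bar\psi(x,x)=0$ again,

$$\sum_yc_{xy}\bar\psi(x,y)=\sum_yc_{xy}\big(\bar\psi(x,y)-\bar\psi(x,x)\big)=-\sum_{a,b}h_a(x)\,(\boldsymbol Qh_b)(x)\,\psi(a,b).$$

This is zero if $x\notin A$. If $x=a\in A$, it equals $\sum_b\widehat c_{ab}\psi(a,b)$ by Lemma 3.1. Antisymmetry now gives

$$\begin{aligned}
\sum_{x,y}c_{xy}\langle\bar\psi(x,y),d\phi(x,y)\rangle
&=-2\sum_{x\in V}\Big\langle\sum_yc_{xy}\bar\psi(x,y),\phi(x)\Big\rangle\\
&=-2\sum_{a\in A}\Big\langle\sum_b\widehat c_{ab}\psi(a,b),\phi(a)\Big\rangle\\
&=\sum_{a,b}\widehat c_{ab}\langle\psi(a,b),d\phi(a,b)\rangle .
\end{aligned}\tag{11}$$

Applying the Hahn–Banach theorem once for each unordered pair, choose an antisymmetric $\psi$ with

$$\|\psi(a,b)\|=\|d\phi(a,b)\|,\qquad\langle\psi(a,b),d\phi(a,b)\rangle=\|d\phi(a,b)\|^2 .$$

By (11), the Cauchy–Schwarz inequality, and (8) in the space $Z^*$,

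$$\|d\phi\|_{\widehat c}^2\le\|\bar\psi\|_c\,\|d\phi\|_c\le\kappa_n(Z^*)\,\|d\phi\|_{\widehat c}\,\|d\phi\|_c,$$

and (10) follows. □

#### 3.1.1 Specialization to smooth domains and convex targets

We apply (9) to the function being extended, and (10) to the inclusion of $V$ in the domain.

**Theorem 3.4.** *For all Banach spaces $X,Y$ and every $n$,*

$$e_n(X,Y)\le\kappa_n(X^*)\,\kappa_n(Y). \tag{12}$$

*If $S(X)$ and $K(Y)$ are finite, then every 1-Lipschitz map from any subset of $X$ into $Y$ has an $S(X)K(Y)$-Lipschitz extension to $X$. In particular,*

$$e(L_p,L_q)\le\sqrt{\frac{p-1}{q-1}},\qquad 1<q\le2\le p<\infty,$$

*and the same bound holds for Schatten classes.*

*Proof.* Let $A\subset X$ with $1\le|A|\le n$, and let $f:A\to Y$ be 1-Lipschitz. Take any network with $A\subseteq V\subset X$, and let $\phi:V\to X$ be the inclusion. By (9), the Lipschitz condition on $A$, and (10),

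$$\|d\bar f\|_c\le\kappa_n(Y)\|df\|_{\widehat c}\le\kappa_n(Y)\|d\phi\|_{\widehat c}\le\kappa_n(Y)\kappa_n(X^*)\|d\phi\|_c .$$

So $F=\bar f$ satisfies (4) with $r=2$ and with $C$ the convex hull of $f(A)$. Lemma 2.1 gives an extension with the constant in (12). By Lemma 3.2 and (3), this constant is at most $L:=S(X)K(Y)$.

Now let $A$ be any nonempty subset, suppose $L<\infty$, and fix $a_0\in A$. The space $Y$ is uniformly convex and hence reflexive. Therefore

$$\prod_{x\in X}\big\{y\in Y:\|y-f(a_0)\|\le L\|x-a_0\|\big\}$$

is compact in the product of the weak topologies. For each finite $B$ with $a_0\in B\subseteq A$, consider the set of $L$-Lipschitz maps $X\to Y$ that agree with $f$ on $B$. It is a subset of this product, nonempty by the first paragraph, and closed because the norm is weakly lower semicontinuous. These sets have the finite intersection property, and any map in their intersection is the required extension.

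The last assertion follows from (3). □

## 4 Analysis for finite subsets

When $e(X,Y)$ is infinite, the question becomes how fast $e_n(X,Y)$ grows. By (12) it is enough to estimate $\kappa_n$. In this section and the next we take $n\ge3$ and write

$$\Lambda:=2e\log n .$$

Mendel and Naor (2006) obtained $n$-point bounds by replacing $\ell_\infty^n$ with a nearby smooth space in the domain. We make the dual replacement, of $\ell_1^n$ by a nearby convex space, separately at each root $a$.

**Lemma 4.1.** *Every Banach space satisfies $\kappa_n(Z)\le\Lambda^{1/2}$. For $2\le r\le\infty$, $\kappa_n(L_r)\le\Lambda^{1/2-1/r}$.*

*Proof.* Let $g:A\to Z$ vanish at $a$. Define $s\in(1,2)$ by $s'=2\log n$, and define $v:A\to\ell_s^A$ by $v(b)=\|g(b)\|\boldsymbol e_b$. Let $T:\ell_s^A\to Z$ be the linear map sending $\boldsymbol e_b$ to $g(b)/\|g(b)\|$, or to $0$ if $g(b)=0$. Then

$$\bar g=T\bar v,\qquad\|v(b)\|_s=\|g(b)\|,\qquad\|T\|\le n^{1/s'}=\sqrt e .$$

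By Lemma 3.2 and (3), $v$ satisfies (7) with $\kappa^2=1/(s-1)=s'-1\le2\log n$. Hence $g$ satisfies (7) with $\kappa^2=\Lambda$.

For the second claim, fix the network, $A$ and $a$. Inequality (7) bounds the norm of the linear map

$$(g(b))_{b\ne a}\mapsto(d\bar g(x,y))_{x,y}$$

between two weighted $\ell_2$-sums of copies of $Z$. This norm is at most 1 when $Z$ is complex $L_2$, by Lemma 3.2. It is at most $\Lambda^{1/2}$ when $Z$ is complex $L_\infty$, by the first claim.

The Riesz–Thorin theorem for mixed norms (Benedek and Panzone, 1961) says that bounds $M_0$ on $\ell_2(L_2)$ and $M_1$ on $\ell_2(L_\infty)$ imply the bound $M_0^{2/r}M_1^{1-2/r}$ on $\ell_2(L_r)$. Restricting to real functions completes the proof. □

**Theorem 4.2.** *We have $e_n(X,Y)\le\alpha\beta$, where one may take*

$$\alpha=\begin{cases}S(X)&\text{if }S(X)<\infty,\\ \Lambda^{1/p-1/2}&\text{if }X=L_p,\ 1\le p\le2,\end{cases}
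\qquad
\beta=\begin{cases}K(Y)&\text{if }K(Y)<\infty,\\ \Lambda^{1/2-1/q}&\text{if }Y=L_q,\ 2\le q<\infty,\\ \Lambda^{1/2}&\text{for every }Y.\end{cases}$$

*Proof.* Insert Lemmas 3.2 and 4.1 into (12), using (3) and $L_p^*=L_{p'}$. □

Three cases improve on the best bounds known to us.

- For $2\le p<\infty$ and any $Y$, $e_n(L_p,Y)\le\sqrt{2e(p-1)\log n}$. This lowers the dependence on $p$ in Naor and Ren (2025) from $p^2$ to $\sqrt p$, and it applies equally to Schatten classes.
- For $2<q<\infty$, $e_n(L_2,L_q)\le(2e\log n)^{1/2-1/q}$. The bound of Lee and Naor (2005), which holds for all targets, is $O(\sqrt{\log n})$.
- For $1<p,q<2$, $e_n(L_p,L_q)\le(q-1)^{-1/2}(2e\log n)^{1/p-1/2}$. Marcus and Pisier (1984) obtained this exponent for Hilbert targets. For $L_q$ targets, Mendel and Naor (2006) obtained $O_q(\sqrt{\log n})$.

In the last case the exponent cannot be lowered. This follows from the classical linearization argument of Johnson and Lindenstrauss (1984), which we give in the Appendix for completeness.

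**Theorem 4.3.** *For $1\le p\le2$, $1<q<\infty$ and all sufficiently large $n$,*

$$e_n(\ell_p,\ell_q)\ge c_q\Big(\frac{\log n}{\log\log n}\Big)^{1/p-1/2},$$

*where $c_q>0$ depends only on $q$.*

## 5 Application to $p$-Laplacian regularizers

We return to the setting that suggested the method. For $1<p<\infty$ and symmetric weights $w\ge0$ on a finite set $V$, let

$$\mathrm{reg}_w(u):=\sum_{x,y}w_{xy}|u(x)-u(y)|^p .$$

Minimum $p$-seminorm interpolation (Herbster and Lever, 2009) assigns to $f\in\mathbb R^A$ the cost

$$R(f):=\min\{\mathrm{reg}_w(u):u|_A=f\}.$$

For $p=2$ this is itself a graph regularizer on $A$. To measure how nearly this holds for other $p$, let $D_p(n)$ be the infimum of those $D$ with the following property: for every $(V,w)$ and every subsample with $|A|\le n$, there are weights $\widehat w\ge0$ on $A$ such that

$$R(f)\le\mathrm{reg}_{\widehat w}(f)\le D^pR(f)\qquad\text{for all }f\in\mathbb R^A. \tag{13}$$

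Makarychev and Makarychev (2010) identified the corresponding quantity for cuts with an extension constant of $\ell_1$. Their duality carries over to every $p$, and combining it with Section 4 gives the following result, proved in the Appendix.

**Theorem 5.1.** *For $1<p<\infty$,*

$$D_p(n)=e_n(\ell_p,\ell_p)\le\sqrt{\max(p,p')-1}\;(2e\log n)^{|1/p-1/2|}.$$

*For fixed $1<p\le2$, $D_p(n)=(\log n)^{1/p-1/2+o(1)}$.*

The distortion does not depend on the size of the full sample $V$. For fixed $n$ it tends to 1 as $p\to2$.

## 6 Conclusions

We have proved the conjecture of Naor et al. (2006) that $e(L_p,L_q)\le\sqrt{(p-1)/(q-1)}$ for $1<q\le2\le p<\infty$. The proof compares both the domain and the target with one reduced regularizer. Because that reduction is exact in Hilbert space, the only losses are the smoothness and convexity constants of the two spaces.

We do not claim that this bound is the exact value of $e(L_p,L_q)$ away from $p=q=2$. We have also not shown that the exponent in Theorem 4.2 for $q>2$, or in Theorem 5.1 for $p>2$, is optimal.

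## A Proofs

### A.1 Proof of Lemma 2.1

*Proof.* Fix a finite $V\supseteq A$ with at least two points. For an extension $F:V\to C$ of $f$ and a probability vector $\mu$ on the unordered pairs of distinct points of $V$, put

$$\Phi(F,\mu):=\sum_{\{x,y\}}\mu_{xy}\frac{\|F(x)-F(y)\|^r}{\|x-y\|^r}.$$

Both variables range over compact convex sets. The function $\Phi$ is continuous, convex in $F$ and linear in $\mu$.

When $\mu$ is strictly positive, the hypothesis with $c_{xy}=\mu_{xy}/\|x-y\|^r$ gives $\min_F\Phi(F,\mu)\le L^r$. By continuity this holds for every $\mu$. The minimax theorem then gives one $F$ with $\Phi(F,\mu)\le L^r$ for all $\mu$, and this $F$ is $L$-Lipschitz on $V$.

As $V$ varies, the maps $X\to C$ which extend $f$ and are $L$-Lipschitz on $V$ form closed subsets of the compact space $C^X$. These subsets have the finite intersection property, so they have a common element. □

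### A.2 Proof of Theorem 4.3

*Proof.* By Kashin (1977) there is an absolute constant $c>0$ such that, for every $m$, some $m$-dimensional subspace $E\subset\mathbb R^{2m}$ satisfies $\|x\|_1\ge c\sqrt{2m}\,\|x\|_2$ for all $x\in E$. Hölder's inequality gives

$$\|x\|_p\ge\gamma\|x\|_2\quad(x\in E),\qquad\gamma:=c(2m)^{1/p-1/2}.$$

Let $m\ge2$ and $\delta=1/(4\sqrt{2m})$. Take a Euclidean $\delta$-net $A$ of the Euclidean unit sphere of $E$, with $|A|\le(3/\delta)^m$. The map $f(x)=\gamma x$ is 1-Lipschitz from $(A,\|\cdot\|_p)$ to $(E,\|\cdot\|_2)$.

We claim that any $L$-Lipschitz extension $F:\ell_p^{2m}\to(E,\|\cdot\|_2)$ has $L\ge\gamma/4$. We may assume $L\le\gamma$. On the unit sphere of $E$,

$$\|F(x)-\gamma x\|_2\le(L\sqrt{2m}+\gamma)\delta<\gamma/2 .$$

After convolution with a sufficiently narrow mollifier, $F$ is smooth and $L$-Lipschitz, and $\langle F(x),x\rangle\ge\gamma/2$ on that sphere. By the divergence theorem, the average of $\operatorname{tr}(DF|_E)$ over the unit ball of $E$ is at least $m\gamma/2$. On the other hand $DF$ has range in $E$, so

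$$\operatorname{tr}(DF|_E)=\sum_{i=1}^{2m}\langle DF\,\boldsymbol e_i,\boldsymbol e_i\rangle\le2mL .$$

This proves the claim.

By Khintchine's inequality in $L_q$ and $L_{q'}$, there are linear maps $J:(E,\|\cdot\|_2)\to\ell_q$ and $P:\ell_q\to(E,\|\cdot\|_2)$ with $PJ$ the identity, $\|J\|\le1$ and $\|P\|\le C_q$. Composing an extension of $Jf$ with $P$ gives an extension of $f$. Hence $e_n(\ell_p,\ell_q)\ge\gamma/(4C_q)$ whenever $(3/\delta)^m\le n$. This allows $m$ of order $\log n/\log\log n$. □

### A.3 Proof of Theorem 5.1

*Proof.* For $f\in\mathbb R^A$ let $f^\sharp$ be an extension attaining $R(f)$. By truncation we may take its values in $[\min f,\max f]$.

First let $D>e_n(\ell_p,\ell_p)$. We show that (13) has a solution. Its upper constraints for indicators of single points bound every $\widehat w_{ab}$. By compactness it is therefore enough to satisfy (13) for each finite family $f_1,\dots,f_N$.

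If this is impossible, Farkas' lemma gives $s_i,t_i\ge0$ with

$$\sum_is_i|df_i(a,b)|^p\le\sum_it_i|df_i(a,b)|^p\quad(a,b\in A),\qquad\sum_is_iR(f_i)>D^p\sum_it_iR(f_i).$$

Define $\phi:V\to\ell_p^N$ by $\phi=(t_i^{1/p}f_i^\sharp)_i$. By the first inequality, the map $\phi(a)\mapsto(s_i^{1/p}f_i(a))_i$ is well defined and 1-Lipschitz on $\phi(A)$. Let $F:\ell_p^N\to\ell_p^N$ be a $D$-Lipschitz extension of it. The $i$th coordinate of $F\circ\phi$ extends $s_i^{1/p}f_i$, so

$$\sum_is_iR(f_i)\le\sum_{x,y}w_{xy}\|F(\phi(x))-F(\phi(y))\|_p^p\le D^p\sum_{x,y}w_{xy}\|d\phi(x,y)\|_p^p=D^p\sum_it_iR(f_i).$$

This is a contradiction. Hence $D_p(n)\le e_n(\ell_p,\ell_p)$.

Conversely, let $D>D_p(n)$, and let $f=(f_i)_i:A\to\ell_p$ be 1-Lipschitz, where $A\subset\ell_p$ and $|A|\le n$. The box $C=\prod_i[\min f_i,\max f_i]$ is convex. It is compact in $\ell_p$ because its elements are dominated coordinatewise by $\sum_a|f(a)|\in\ell_p$.

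Given a network $(V,c)$ with $A\subseteq V\subset\ell_p$, take $\widehat w$ satisfying (13) for $w=c$, and put $F=(f_i^\sharp)_i:V\to C$. Then

$$\sum_{x,y}c_{xy}\|dF(x,y)\|_p^p=\sum_iR(f_i)\le\sum_{a,b}\widehat w_{ab}\|df(a,b)\|_p^p\le\sum_{a,b}\widehat w_{ab}\|a-b\|_p^p\le D^p\sum_{x,y}c_{xy}\|x-y\|_p^p .$$

The last step applies the upper bound in (13) to each coordinate function of $\ell_p$. Lemma 2.1 with $r=p$ now gives $e_n(\ell_p,\ell_p)\le D$.

Thus $D_p(n)=e_n(\ell_p,\ell_p)$, and the estimates follow from Theorems 4.2 and 4.3. □
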